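# The Space Complexity of Structured Sparse Recovery: Smaller Summaries, Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

Cao and Song study a data structure that stores $d$-dimensional vectors $v_1,\dots,v_n$ and, given a matrix $H$, returns a $k$-sparse $(1+\epsilon)$-approximation of $(v_i^\top Hv_i)_{i\le n}$. Its queries find candidate coordinates with a sketch and verify them against a full copy of the input. We ask how many bits must be stored when queries have no such copy. For $O(\log n)$-bit integer inputs, $n\ge Ckd^2/\epsilon$ with $C$ a large constant, and constant success probability per query, we prove that the answer is

$$kd^2\,\epsilon^{-\frac{d-1}{d+1}}\,\min\{\sqrt d,\,1/\epsilon\}$$

up to factors polylogarithmic in $n$. The lower bound is unconditional and holds for arbitrary encodings. For $d\ge C\log(2/\epsilon)$, we also show that $\Omega(kd^2/\epsilon)$ bits remain necessary with $O(k)$-sparse output and up to $\epsilon n/(Cd^2)$ verifications.

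## 1. Introduction

Sparse recovery approximates a long vector by a few of its coordinates without reading all of it. Given limited access to $x\in\mathbb R^n$, the goal is a sparse vector $y$ with

$$\|y-x\|_2\le(1+\epsilon)\min_{k\text{-sparse }z}\|z-x\|_2. \tag{1}$$

The sparse Fourier transform [2] is the case in which the access consists of Fourier measurements.

Cao and Song [1] turn this task into a data structure problem, motivated by matrix sensing and semidefinite programming. The input is $v_1,\dots,v_n\in\mathbb R^d$, and a query $H$ defines the signal $x_i=v_i^\top Hv_i$. Their solution has two parts. The first is a Fourier sketch of the matrices $v_iv_i^\top$, which takes $\widetilde O(kd^2)$ words for constant $\epsilon$. The second is a copy of the input, which takes $nd$ words. Queries use the copy for *verification*, that is, to compute chosen coordinates exactly.

This design raises two questions. Could a nonlinear, data-dependent encoding be much smaller than the sketch? How much must be stored if verification is unavailable?

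The second question is delicate because Definition 3.4 of [1] asks for at most $k$ output coordinates, so coordinates of nearly equal magnitude must be ranked. Two standard approaches are to use an accurate CountSketch, or to store every vector that can become heavy. The table compares them with the optimum proved here. It assumes $n\ge Ckd^2/\epsilon$ and omits polylogarithmic factors.

| Dimension | Better of the two approaches | Optimal space |
|---|---|---|
| $d\ge\epsilon^{-2}$ | $kd^2/\epsilon^2$ | $kd^2/\epsilon^2$ |
| $\log(1/\epsilon)\le d\le\epsilon^{-2}$ | $\min\{kd^2/\epsilon^2,\ kd^3/\epsilon\}$ | $kd^{5/2}/\epsilon$ |
| $d\le\log(1/\epsilon)$ | $k/\epsilon$ | $k\epsilon^{-(d-1)/(d+1)}$ |

For the first question, we show that once $d\ge C\log(2/\epsilon)$, the optimal space with $\Theta(k/\epsilon)$ verifications is $\widetilde\Theta(kd^2/\epsilon)$ for large $n$. Thus the sketch size in [1] can be improved by at most logarithmic factors. In this range verification saves a factor $\widetilde\Theta(\min\{\sqrt d,1/\epsilon\})$ in space. In fixed dimension it saves only a constant factor.

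## 2. Related Work

**Sparse recovery.** CountSketch [3] achieves (1) with $O(\epsilon^{-2}k\log n)$ rows and $k$-sparse output [4]. Price and Woodruff [5] show that $O(\epsilon^{-1}k\log n)$ rows suffice for $2k$-sparse output, whereas $k$-sparse output needs $\Omega(k/\epsilon^2)$ rows. Their lower bounds concern linear sketches chosen independently of the data. Our upper bounds show that the factor $\epsilon^{-2}$ does not always carry over to data structures.

**Subsets containing the heavy coordinates.** Kannan et al. [6] use leverage scores to find a small set containing the heavy coordinates of every vector in a subspace. Sensitivity methods also tolerate outliers [7]. Our Lemma A.3 is a statement of this kind. It combines volumetric spanners [8, 9] with the peeling method of [10]. Keeping some items exactly beside a sketch is also a known idea, for example in learned sketches [11].

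**Kernels and norming sets.** Dudley's construction [12] and linearization [13] give $\delta$-kernels for quadratic forms of size $O_d(\delta^{-(D-1)/2})$, where $D=d(d+1)/2$. Polynomial methods exploit the dimension of an underlying variety [15], and Barvinok [14] uses Chebyshev polynomials to improve the dependence on $\delta$. We build on these ideas to reach the exponent $(d-1)/2$.

**Space lower bounds.** Indyk and Wagner [16] prove a lower bound for nearest neighbor sketches with inverse polynomial failure probability. Li, Lin and Woodruff [17] find dimension-dependent exponents for sketching $\ell_p$ norms on a subspace. Our use of concentration resembles round elimination for Gap-Hamming [18]. Our count of oracle hits resembles Yao's argument for permutation inversion [19].

## 3. Problem Formulation

### 3.1. Notations

We write $H(v)=v^\top Hv$ and $x_i=H(v_i)$. In the notation of [1], $x=Uh$. The restriction of $x$ to a set $T$ is $x_T$. Let $T^*$ index the $k$ largest magnitudes of $x$, and let

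$$E=E(x)=\|x\|_2^2-\|x_{T^*}\|_2^2,\qquad D=\frac{d(d+1)}2,\qquad \gamma=\frac{d-1}{d+1}.$$

Throughout, $d,k\ge1$, $\epsilon\in(0,1]$, and $n\ge C_0kd^2/\epsilon$ with $C_0=2^{14}$. Input entries are integers of magnitude at most $n^{c_0}$, for a fixed $c_0\ge1$. We write $\log$ for $\log_2$. A tilde hides a fixed power of $\log n$.

### 3.2. Summaries and Verification

**Definition 3.1** (Summary). *An $s$-sparse summary of size $S$ consists of two procedures, which may share a free random string.*

- *Init maps $v_1,\dots,v_n$ to a string of $S$ bits.*
- *Query maps this string and $H\in\mathbb R^{d\times d}$ to an $s$-sparse vector $y$.*

*For each fixed input and query, (1) must hold with probability at least $2/3$.*

**Definition 3.2** (Verification). *In a summary with $q$ verifications, Query may also request $q$ exact values $x_i$, chosen adaptively.*

We do not require Fourier measurements. For a static input, $S$ is the total space. For a dynamic input, $S$ measures the memory available to Query, so our lower bounds apply in both cases.

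We call $y$ *valid* if it satisfies (1). If a valid $y$ has support $T$, then $\|x\|_2^2-\|x_T\|_2^2\le(1+3\epsilon)E$. Hence

$$\|x_{T^*}\|_2^2-\|x_T\|_2^2\le3\epsilon E. \tag{2}$$

## 4. Our Result - Summaries of Nearly Optimal Size

### 4.1. Main Result

**Theorem 4.1** (Main result). *For $n\ge C_0kd^2/\epsilon$, the minimum size of a $k$-sparse summary without verification is*

$$\widetilde\Theta\left(kd^2\epsilon^{-\gamma}\min\{\sqrt d,1/\epsilon\}\right).$$

*If $d$ is fixed and also $n\ge(k/\epsilon)^2$, the minimum size is $\Theta_d(k\epsilon^{-\gamma}\log n)$.*

### 4.2. Two Constructions

The first construction is nearly optimal in high dimension and meets the query time of [1].

**Theorem 4.2** (Proved in Section B). *There is a $k$-sparse summary without verification of size*

$$O\left(\epsilon^{-1}kd^2\min\{\sqrt d,1/\epsilon\}\log^2n\right).$$

*It has the following further properties.*

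- *Query takes $O(\epsilon^{-1}kd^2\log n)$ arithmetic operations.*
- *A vector can be replaced in time $\mathrm{poly}(k,d,1/\epsilon,\log n)$, using $O(nd+n\log n)$ extra words that Query never reads. Updates must be independent of the random string.*
- *With $k+4\lceil k/\epsilon\rceil$ verifications, the size drops to $O(\epsilon^{-1}kd^2\log^2n)$.*

The second is nearly optimal in low dimension and is deterministic.

**Theorem 4.3** (Proved in Section C). *Every input has a set $K\subseteq[n]$ such that, for every $H$, the $k$ entries of $x_K$ of largest magnitude form a valid answer. One can take $|K|=O(kd^4\epsilon^{-\gamma}\log^2(2d/\epsilon))$. One can also take $|K|=O_d(k\epsilon^{-\gamma})$.*

## 5. Our Result - Lower Bounds for Arbitrary Summaries

### 5.1. Tools from Probability

**Lemma 5.1** (Concentration on the cube [20]). *If $\mathcal A,\mathcal A'\subseteq\{\pm1\}^m$ are at Hamming distance at least $\rho$, their uniform measures satisfy $\Pr[\mathcal A]\Pr[\mathcal A']\le e^{-\rho^2/m}$.*

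This is the bounded differences inequality, applied to both tails of the distance from $\mathcal A$.

For even $b$, let $X$ be half the sum of $b$ independent uniform signs, and let $P(t)=\Pr[X\ge t]$. Hoeffding's inequality gives $P(t)\le e^{-2t^2/b}$ for $t\ge0$.

**Lemma 5.2** (Binomial tails). *Let $t$ be an integer with $10\sqrt b\le t\le b/20$, and let $\Delta=\lfloor b/t\rfloor$. Then*

$$P(t)\ge\tfrac14e^{-24t^2/b},\qquad P(t+\Delta)\ge e^{-25}P(t).$$

*Proof.* We have $\Pr[X=j+1]/\Pr[X=j]=(b-2j)/(b+2j+2)$. For $0\le j<3t$, this ratio is at least $1-12t/b\ge e^{-24t/b}$. Shifting the interval $[0,t)$ by $t$ gives

$$P(t)\ge e^{-24t^2/b}(P(0)-P(t))\ge\tfrac14e^{-24t^2/b}.$$

For $j\ge t$ the ratio is at most $1-2t/b$, so $P(2t)\le(1-2t/b)^tP(t)\le P(t)/2$. Shifting $[t,2t)$ by $\Delta\le t$ now gives $P(t+\Delta)\ge e^{-24}P(t)/2$. □

### 5.2. Lower Bounds with Verification

We hide copies of known vectors at random positions and show that the summary must record where they are.

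**Lemma 5.3** (Hidden copies). *Let $s\ge k$. Suppose that allowed input vectors $a_1,\dots,a_M$ and forms $H_1,\dots,H_M$ satisfy, for each $j$,*

$$H_j(a_j)=1,\qquad H_j(a_l)^2\le\mu\ \ (l\ne j),\qquad \sum_{l\ne j}H_j(a_l)^2\le\Gamma,$$

*where $0\le\mu<1$ and $(2s/k-1)\mu+6\epsilon\Gamma\le1$. Let $Z=M(q+s)\le n/C_0$. Then every $s$-sparse summary with $q$ verifications has size $\Omega(kM\log(n/Z))$.*

*Proof.* Place $k$ copies of each $a_j$ at uniformly random distinct positions, and set all other vectors to zero. For the query $H_j$ we have $\|x_{T^*}\|_2^2=k$ and $E\le k\Gamma$. If the support of a valid answer contains $u$ copies of $a_j$, then

$$u+(s-u)\mu\ \ge\ k-3\epsilon k\Gamma\ \ge\ k/2+(s-k/2)\mu,$$

where the first step is (2) and the second is the hypothesis. Since $\mu<1$, we get $u\ge k/2$.

Fix a random string for which the success probability, averaged over the placement and $j$, is at least $2/3$. For at least half of the placements, at least $M/3$ queries succeed. Their answers then contain at least $g=\lceil kM/6\rceil$ distinct occupied positions.

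Now fix an $S$-bit string, independently of the placement. Run all $M$ queries on it, and reveal the content of each position that is verified or output. At most $Z$ positions are revealed. Given the past, each new one is occupied with probability at most $kM/(n-Z)\le2kM/n$. The probability of finding $g$ occupied positions is therefore at most

$$\binom Zg(2kM/n)^g\le(12eZ/n)^g.$$

A union bound over strings gives $2^S(12eZ/n)^g\ge1/2$. Hence $S\ge g(\log(n/Z)-7)\ge\frac g2\log(n/Z)$. □

**Theorem 5.4** (Lower bounds with verification). *Consider an $s$-sparse summary of size $S$ with $q\ge0$ verifications, where $s\ge k$ and $n\ge C_0d^2(q+s)/\epsilon$. Let $\ell=\log\frac{\epsilon n}{d^2(q+s)}$.*

*(a) If $s=k$, then $S=\Omega(d^{-1}k\epsilon^{-\gamma}\ell)$.*

*(b) For each $c\ge1$ there is a constant $C(c)$ such that, if $s\le ck$ and $d\ge C(c)\log(2/\epsilon)$, then $S=\Omega(\epsilon^{-1}kd^2\ell)$.*

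*Proof.* In both parts we apply Lemma 5.3 with $M\le d^2/\epsilon$.

(a) Let $L=\lceil\epsilon^{-1/(d+1)}\rceil$ and $M=\lceil1/(6\epsilon dL^2)\rceil$. Then $\epsilon^{-\gamma}/(24d)\le M\le\min\{L^{d-1},1/\epsilon\}$. Choose distinct $t_1,\dots,t_M\in[L]^{d-1}$, and put

$$a_j=(1,t_j),\qquad H_j(v_0,v')=v_0^2-\frac{\|v'-v_0t_j\|_2^2}{dL^2}.$$

For $l\ne j$ we have $0\le H_j(a_l)\le1-1/(dL^2)$. The lemma applies with $\mu=1-1/(dL^2)$ and $\Gamma=M-1$.

(b) Let $b=\lfloor d/2\rfloor$, $M_0=\lfloor b/(48\epsilon)\rfloor$ and $\mu=1/(4c)$. Draw independent uniform $w_1,\dots,w_{M_0}\in\{\pm1\}^b$, and put $\rho_{jl}=\langle w_j,w_l\rangle^2/b^2$.

By Hoeffding's inequality, some pair $j\ne l$ has $\rho_{jl}>\mu$ with probability at most $M_0^2e^{-\mu b/2}<1/2$. By Markov's inequality, $\sum_{j\ne l}\rho_{jl}\le2M_0^2/b$ with probability at least $1/2$. Fix an outcome satisfying both bounds. At least half of the indices $j$ have $\sum_{l\ne j}\rho_{jl}\le4M_0/b\le1/(12\epsilon)$.

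For each such $j$ and each $\tau\in[b]$, take the vector $(w_j,e_\tau)$, padded with a zero if $d$ is odd. Pair it with the quadratic form $(w,w')\mapsto w'_\tau\langle w,w_j\rangle/b$. This form vanishes on vectors with a different $\tau$. The lemma applies with $\Gamma=1/(12\epsilon)$ and $M=\Theta(d^2/\epsilon)$. □

### 5.3. Lower Bound without Verification

Here the positions are known and the vectors are random. A single answer says little about any one vector. Nevertheless, answering most queries forces the summary to be as long as a constant fraction of all the random bits.

**Theorem 5.5** (Lower bound without verification). *There is a constant $C_1$ such that, for $d\ge C_1\log(2/\epsilon)$ and $n\ge C_0kd^2/\epsilon$, every $k$-sparse summary without verification has size*

$$\Omega\left(\frac{kd^2\min\{\sqrt d,1/\epsilon\}}{\epsilon\sqrt{\log(2+1/(\epsilon^2d))}}\right).$$

*Proof.* Theorem 5.4(b) covers $\epsilon\ge\epsilon_0$ for any constant $\epsilon_0>0$. We may therefore assume that $\epsilon$ is sufficiently small.

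**Parameters.** Put $c_1=e^{-29}/100$ and $c_2=c_1e^{-3000}$. Let $b$ be the largest even integer at most $\min\{d/4,(c_2/\epsilon)^2\}$. For large $C_1$ and small $\epsilon$, we have $b\ge10^5\ln(1/\epsilon)$.

Let $t$ be the largest integer with $\epsilon t\le c_1P(t)$. By Lemma 5.2 and $\epsilon\sqrt b\le c_2$, the integer $\lceil10\sqrt b\rceil$ satisfies this inequality. So $t\ge10\sqrt b$. Hoeffding's inequality then gives

$$2t^2\le b\ln\frac1{\epsilon\sqrt b}, \tag{3}$$

and in particular $t\le b/20$. Set $\Delta=\lfloor b/t\rfloor$ and $N=\lceil24e^{25}k/P(t)\rceil$. By maximality and Lemma 5.2, $\epsilon(t+1)>c_1P(t+1)\ge c_1e^{-25}P(t)$. Consequently,

$$NP(t+\Delta)\ge24k,\qquad NP(t)\le e^{29}k,\qquad \Omega\left(\frac k{\epsilon t}\right)\le N\le\frac k{100\epsilon t}. \tag{4}$$

**The instance.** Among the $d$ coordinates, reserve $\lfloor d/(4b)\rfloor$ disjoint blocks of length $2b$, and $\lfloor d/2\rfloor$ further coordinates called tags. A *group* is a triple $g=(\beta,\tau,j)$ consisting of a block, a tag and an index $j\in[b]$. The number $G$ of groups lies between $d^2/24$ and $d^2/8$.

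For each group $g$ and each $i\in[N]$, draw an independent uniform $w_{g,i}\in\{\pm1\}^b$. The input vector $v_{g,i}$ equals $(2be_j,w_{g,i})$ on block $\beta$, equals $1$ at tag $\tau$, and vanishes elsewhere. By (4), $GN\le n$, and we pad the input with zero vectors. Let $W\in\{\pm1\}^m$ collect all the signs, where $m=GNb$.

A query consists of a uniform group $g=(\beta,\tau,j)$ and a uniform $z\in\{\pm1\}^b$. Its form is

$$v\mapsto v_\tau\,\langle v_\beta,(e_j,z)\rangle.$$

Write $X_{g',i}=\frac12\langle w_{g',i},z\rangle$. The signal equals $2b+2X_{g,i}\ge b$ on group $g$. It equals $2X_{g',i}\in[-b,b]$ on the other $b-1$ groups with the same block and tag, and it vanishes elsewhere. Thus $\mathbb E\|x\|_2^2=5b^2N$.

Given the random string and an $S$-bit string $\sigma$, let $T_\sigma(g,z)\subseteq[N]$ be the part of the output support that lies in group $g$. Define the score

$$F_\sigma(W,\theta)=\mathbb E_{g,z}\,\big|\{i\in T_\sigma(g,z):X_{g,i}\ge\theta\}\big|\ \in[0,k].$$

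**Step 1: a correct summary has a large score.** For fixed $g$ and $z$, the $X_{g,i}$ are independent copies of $X$. By (4) and the Chernoff bound, at least $k$ of them reach $t+\Delta$, except with probability $e^{-3}<1/12$. By Markov's inequality, $E\le60b^2N$ except with probability $1/12$. With probability at least $1/2$, both events hold and the answer is valid.

In that case, (2) and (4) give

$$\|x_{T^*}\|_2^2-\|x_T\|_2^2\le180\epsilon b^2N\le1.8\,kb^2/t.$$

Suppose that fewer than $k/2$ indices of $T$ have $|x_i|\ge2b+2t$. Pad $x_T$ with zeros to $k$ entries and compare it with $x_{T^*}$ in sorted order. Every entry of $x_{T^*}$ is at least $2b+2t+2\Delta$, so at least $k/2$ comparisons each lose at least $8b\Delta$. The total loss is at least $4kb\Delta\ge2kb^2/t$, a contradiction.

Hence the string $\sigma(W)$ produced by Init satisfies $\mathbb E\,F_{\sigma(W)}(W,t)\ge k/4$. Fix a random string for which this bound holds. Since the score is at most $k$,

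$$\Pr_W\big[F_{\sigma(W)}(W,t)\ge k/8\big]\ge1/8. \tag{5}$$

**Step 2: a fixed string rarely has a large score.** Fix $\sigma$. The sets $T_\sigma(g,z)$ no longer depend on the input, so a uniform $W'$ satisfies

$$\mathbb E\,F_\sigma(W',t/2)\le kP(t/2)\le e^{-50}k.$$

Thus $\mathcal A=\{W':F_\sigma(W',t/2)\le k/32\}$ has measure at least $1/2$.

Put $\alpha=e^{-29}/6400$, and let $W$ be within distance $\alpha m$ of some $W'\in\mathcal A$. Write $X'_{g,i}=\frac12\langle w'_{g,i},z\rangle$. Call $(g,i)$ *far* if $w_{g,i}$ and $w'_{g,i}$ differ in more than $b/200$ places. Each index counted by $F_\sigma(W,t)$ falls into one of three classes.

1. It has $X'_{g,i}\ge t/2$. This class contributes at most $F_\sigma(W',t/2)\le k/32$.
2. It is far. There are at most $200\alpha GN$ far pairs, and each has $\Pr_z[X_{g,i}\ge t]=P(t)$. This class contributes at most $200\alpha NP(t)\le k/32$.
3. It is not far, and $X_{g,i}-X'_{g,i}\ge t/2$. Over random $z$, this difference is a sum of at most $b/200$ independent signs. By Hoeffding's inequality, Lemma 5.2 and (4), this class contributes at most $Ne^{-25t^2/b}\le4e^{-100}NP(t)\le k/32$.

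So $F_\sigma(W,t)<k/8$. Lemma 5.1 now gives

$$\Pr_W[F_\sigma(W,t)\ge k/8]\le2e^{-\alpha^2m}.$$

**Step 3: counting strings.** Summing over $\sigma$ and using (5), we get $S\ge\alpha^2m-4$. For small $\epsilon$, $m$ is large enough to absorb the additive constant. By (3) and (4),

$$S=\Omega\left(\frac{kd^2b}{\epsilon t}\right)=\Omega\left(\frac{kd^2\sqrt b}{\epsilon\sqrt{\ln(1/(\epsilon\sqrt b))}}\right).$$

Substituting $\sqrt b=\Theta(\min\{\sqrt d,1/\epsilon\})$ proves the theorem. □

## 6. Technical Overview

Both upper bounds start from a set of $O((N+k)d^2)$ input vectors outside which $x_i^2\le E/N$ for every query. Taking $N=k/\epsilon$ would let us ignore all other vectors. We take $N$ smaller and treat the others approximately.

### 6.1. High Dimension

A CountSketch with $B$ buckets has coordinate error $\sqrt{E/B}$. The loss from a wrong ranking depends on the errors in the *squares* $x_i^2$. For an unstored coordinate, this error is about $E/\sqrt{NB}$. It therefore suffices to have $NB\approx k^2/\epsilon^2$.

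A stored vector costs $d$ words, while a bucket holds a sum of rank-one matrices and costs $d^2$ words. The total is $Nd^3+Bd^2$. Balancing the two terms gives $kd^{5/2}/\epsilon$.

### 6.2. Low Dimension

Here we replace each missing coordinate by a stored one of nearly the same magnitude. A $\delta$-kernel supplies one substitute within a factor $1-\delta$, and $k$ successive kernels supply enough distinct substitutes. The loss is $O(k\delta E/N)$, so $N=k\delta/\epsilon$ suffices.

We show that kernels of size about $\delta^{-(d-1)/2}$ exist. Balancing $k\delta/\epsilon$ against $k\delta^{-(d-1)/2}$ gives $k\epsilon^{-\gamma}$.

## 7. Conclusion

For $n\ge C_0kd^2/\epsilon$, we have determined the space needed to answer the queries of [1] without verification, up to polylogarithmic factors in every dimension. In fixed dimension, with $n\ge(k/\epsilon)^2$, the bound is tight up to a constant. It remains open how the optimal space in high dimension decreases as the number of verifications grows from zero to $k/\epsilon$.

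# Appendix

**Roadmap.** Section A collects the tools for the upper bounds. Sections B and C prove Theorems 4.2 and 4.3. Section D derives Theorem 4.1, and Section E lists the limitations.

## A. Preliminaries

### A.1. CountSketch

**Lemma A.1** ([3]; see [5, Section 3]). *For each integer $B\ge k$, there is a random $\{0,\pm1\}$ matrix $\Phi$ with $O(B\log n)$ rows, $O(\log n)$ nonzeros per column, and an $O(\log^2n)$-bit description. Each coordinate $x_i$ has an estimate $\widetilde x_i$, computed in $O(\log n)$ time from $O(\log n)$ entries of $\Phi x$. For each fixed $x$, with probability at least $0.9$, all estimates satisfy $|\widetilde x_i-x_i|^2\le E/B$.*

We store row $a$ as the matrix $\sum_i\Phi_{ai}v_iv_i^\top$. This takes $O(d^2\log n)$ bits and yields $(\Phi x)_a$ in $O(d^2)$ operations.

### A.2. Smooth Parametrization

**Lemma A.2** (Yomdin–Gromov; see [21]). *Let $Y\subseteq[-1,1]^r$ have dimension at most $p$ and be defined by polynomial equations and inequalities whose degrees sum to at most $\beta$. There is a constant $C=C(r,p,\beta)$ such that $Y$ is covered by the images of at most $C$ twice continuously differentiable maps $(0,1)^p\to Y$, whose first and second derivatives are bounded by $C$.*

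### A.3. A Set Containing All Large Coordinates

**Lemma A.3.** *For $I\subseteq[n]$ and an integer $N\ge1$, one can compute in time $\mathrm{poly}(|I|,d,\log n)$ a set $K\subseteq I$ of size at most $3D(N+k)$ with the following property. For every $H$ and every $i\in I\setminus K$,*

$$x_i^2\le E(x_I)/N\le E/N.$$

*Proof.* We first use the local search of [9] to find a *layer*: a set $L\subseteq I$ with $|L|\le3D$ and $x_i^2\le\|x_L\|_2^2$ for all $H$ and $i\in I$. If $|I|\le3D$, take $L=I$.

Otherwise, let $r\le D$ be the dimension of the span of the matrices $v_iv_i^\top$, $i\in I$. The case $r=0$ is trivial. Using $r$ suitable matrix entries as coordinates, write these matrices as $u_i\in\mathbb Z^r$. Then $x_i=\langle u_i,h\rangle$ for some $h$ depending on $H$.

Start with a spanning set $L$ of size $3D$, and let $A=\sum_{j\in L}u_ju_j^\top$. If some $i\notin L$ has $u_i^\top A^{-1}u_i>1$, add it to $L$. This more than doubles $\det A$. For the new $A$, the numbers $u_j^\top A^{-1}u_j$, $j\in L$, sum to $r$. Removing an index with the smallest one therefore multiplies $\det A$ by at least $2/3$.

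The determinant is a positive integer at most $n^{O(D)}$, so the search stops after $O(D\log n)$ swaps. Cauchy–Schwarz then gives $x_i^2\le h^\top Ah=\|x_L\|_2^2$.

Remove the layer and repeat, $N+k$ times in total. Let $K$ be the union of the layers. At least $N$ layers avoid the top $k$ coordinates of $x_I$. Summing over them gives $Nx_i^2\le E(x_I)$ for $i\in I\setminus K$. Finally, restricting a vector cannot increase $E$. □

## B. The High-Dimensional Summary

This section proves Theorem 4.2. Let $r=\lceil k/\epsilon\rceil$ and $B=\lceil64\epsilon^{-1}k\min\{\sqrt d,1/\epsilon\}\rceil$.

**Algorithm 1.**

*Init.*

1. Apply Lemma A.3 to $[n]$ with parameter $r$. Store the resulting set $J$, as indices only.
2. If $\epsilon\le d^{-1/2}$, apply Lemma A.3 again with $N=\lceil k/(\epsilon\sqrt d)\rceil$. Store the resulting set $K$ together with its vectors. Otherwise let $K=\emptyset$.
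3. Store a coarse CountSketch with parameter $16r$ and a fine CountSketch with parameter $B$.

*Query.*

1. Let $\Lambda$ consist of the $k+4r$ indices of $J$ with the largest coarse estimates in magnitude, or all of $J$ if it is smaller.
2. For $i\in\Lambda\cap K$, compute $\widetilde x_i=x_i$. For $i\in\Lambda\setminus K$, let $\widetilde x_i$ be the fine estimate.
3. Return $y=\widetilde x_T$, where $T\subseteq\Lambda$ indexes the $k$ largest values $|\widetilde x_i|$.

### B.1. Correctness

**Lemma B.1.** *If both sketches meet the error bound of Lemma A.1, then $y$ is valid. This happens with probability at least $0.8$.*

*Proof.* Suppose that $x_i^2>E/r$. Then $i\in J$. The coarse error is at most $\frac14\sqrt{E/r}$, so every index $j$ ranked at least as high as $i$ has $|x_j|>\frac12\sqrt{E/r}$. There are at most $k+4r$ such indices, so $i\in\Lambda$. Therefore $T^\circ=T^*\cap\Lambda$ satisfies

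$$\|x\|_2^2-\|x_{T^\circ}\|_2^2\le E+kE/r\le(1+\epsilon)E. \tag{6}$$

By the choice of $T$, we also have $\|\widetilde x_T\|_2\ge\|\widetilde x_{T^\circ}\|_2$.

*Case $\epsilon\le d^{-1/2}$.* Each $i\in\Lambda$ is either computed exactly or has $x_i^2\le E/N$. In both situations,

$$|\widetilde x_i^2-x_i^2|\le2E/\sqrt{NB}+E/B.$$

Applying this on $T$ and on $T^\circ$, and using (6), we obtain

$$
\begin{aligned}
\|y-x\|_2^2&=\|x\|_2^2-\|x_T\|_2^2+\|(\widetilde x-x)_T\|_2^2\\
&\le\Big(1+\epsilon+\frac{4k}{\sqrt{NB}}+\frac{3k}B\Big)E\ \le\ (1+2\epsilon)E,
\end{aligned}
$$

where the last step uses $NB\ge64k^2/\epsilon^2$ and $B\ge64k/\epsilon$.

*Case $\epsilon>d^{-1/2}$.* From $\|\widetilde x_{T^\circ\setminus T}\|_2\le\|\widetilde x_{T\setminus T^\circ}\|_2$ we get

$$\|x_{T^\circ\setminus T}\|_2\le\|x_{T\setminus T^\circ}\|_2+2\sqrt{kE/B}.$$

Adding the coordinates outside $T\cup T^\circ$ gives $\|x-x_T\|_2\le\|x-x_{T^\circ}\|_2+2\sqrt{kE/B}$. Since $B\ge64k/\epsilon^2$,

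$$\|y-x\|_2\le\sqrt{(1+\epsilon)E}+3\sqrt{kE/B}\le(1+\epsilon)\sqrt E.\qquad\square$$

### B.2. Space and Running Time

*Proof of Theorem 4.2.* Correctness is Lemma B.1. The set $J$ takes $O(rd^2\log n)$ bits, and the sketches take $O((r+B)d^2\log^2n)$ bits. When $K$ is used we have $N\ge k$, so it takes $O(Nd^3\log n)=O(\epsilon^{-1}kd^{5/2}\log n)$ bits.

Evaluating the coarse sketch and ranking $J$ takes $O(rd^2\log n)$ operations. Each of the $O(r)$ indices of $\Lambda$ needs only $O(\log n)$ rows of the fine sketch, which costs $O(rd^2\log n)$ in total.

For updates, keep the input and two balanced binary trees on $[n]$, one for $J$ and one for $K$. Each leaf holds its own index. Each inner node holds the result of applying Lemma A.3 to the union of its children's sets. An index missing from the root was discarded at some node, so it obeys the bound of that lemma. We can thus use the root sets as $J$ and $K$.

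Replacing a vector requires recomputing $O(\log n)$ nodes, each on $O(kd^2/\epsilon)$ vectors. The sketches are updated by linearity. The trees hold $O(n\log n)$ indices.

Finally, with $k+4r$ verifications we omit $K$ and the fine sketch, and verify all of $\Lambda$. The answer is then valid by (6). □

## C. The Low-Dimensional Summary

### C.1. Kernels for Quadratic Forms

**Definition C.1.** *A set $Q\subseteq I$ is a $\delta$-kernel of $I$ if $\|x_Q\|_\infty\ge(1-\delta)\|x_I\|_\infty$ for every $H$.*

**Lemma C.2.** *For $0<\delta\le1/2$, every $I$ has a $\delta$-kernel whose size $m$ satisfies*

$$\text{(a)}\quad m\le\delta\left(\frac{C_2d\log(2d/\delta)}{\sqrt\delta}\right)^{d+1},\qquad\text{(b)}\quad m=O_d(\delta^{-(d-1)/2}),$$

*where $C_2\ge1$ is an absolute constant.*

*Proof.* Start with $Q=\emptyset$. While some $H$ violates the definition, add an index maximizing $|x_i|$ over $I$. Let $a_1,\dots,a_m$ be the selected vectors; we may assume $m\ge1$. After rescaling, the violating forms satisfy

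$$H_j(a_j)=1,\qquad|H_j(a_l)|\le1\ \text{ for all }l,\qquad|H_j(a_l)|\le1-\delta\ \text{ for }l<j. \tag{7}$$

**Proof of (a).** We track the volume of a set of bounded polynomials. Each selected point halves this volume, while a dilation bounds the total decrease.

Let $\lambda=\sqrt{1-\delta}$, let $X$ be the union of the segments $[0,a_l]$, and put $X_j=\lambda X\cup\{a_1,\dots,a_j\}$. Let $\mathcal P$ be the space of polynomials of degree at most $2p$, restricted to the union of the lines $\mathbb Ra_l$. Its dimension $R$ is at most $(2p+1)^d$. We take $p=\lceil Cd\log(2d/\delta)/\sqrt\delta\rceil$ with $C$ a large absolute constant, so that $2^{p\sqrt\delta}\ge12R$.

For $\lambda X\subseteq Y\subseteq X$, put

$$\mathcal B(Y)=\{f\in\mathcal P:|f|\le1\text{ on }Y\}.$$

This is a symmetric convex body, because a polynomial vanishing on a segment vanishes on its line. The linear map $f\mapsto f(\lambda\,\cdot)$ sends $\mathcal B(\lambda X)$ onto $\mathcal B(X)$. Monomials span $\mathcal P$, so the eigenvalues of this map lie among $1,\lambda,\dots,\lambda^{2p}$. Hence

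$$\operatorname{vol}\mathcal B(X_m)\ge\operatorname{vol}\mathcal B(X)\ge(1-\delta)^{pR}\operatorname{vol}\mathcal B(X_0). \tag{8}$$

Let $\mathrm{Ch}_p$ be the Chebyshev polynomial of degree $p$, and put $f_j=\mathrm{Ch}_p(H_j/(1-\delta))$. By (7), $|H_j|\le1-\delta$ on $X_{j-1}$, so $f_j\in\mathcal B(X_{j-1})$. Moreover,

$$f_j(a_j)\ge\mathrm{Ch}_p(1+\delta)\ge\tfrac12(1+\sqrt\delta)^p\ge2^{p\sqrt\delta-1}\ge6R.$$

Put $\eta=1/(3R)$. By convexity, the three sets

$$(1-\eta)\mathcal B(X_j)+\sigma\eta f_j,\qquad\sigma\in\{-1,0,1\},$$

lie in $\mathcal B(X_{j-1})$. Evaluation at $a_j$ shows that they are disjoint, since $\eta f_j(a_j)\ge2$. As $3(1-\eta)^R\ge2$, we get $\operatorname{vol}\mathcal B(X_{j-1})\ge2\operatorname{vol}\mathcal B(X_j)$.

Together with (8), this gives $2^m\le(1-\delta)^{-pR}\le4^{\delta pR}$. Thus $m\le\delta(2p+1)^{d+1}$, which proves (a).

**Proof of (b).** For $d=1$, (7) forces $m=1$. For $d\ge2$, we apply Dudley's separation argument inside smooth charts.

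Let $u_l=a_la_l^\top$. By John's theorem, their span has a Euclidean norm $|\cdot|$ in which $\operatorname{conv}\{\pm u_l\}$ lies in the unit ball and contains the ball of radius $D^{-1/2}$. Each $H_j$ acts on this span as a linear functional $h_j$. By (7), its norm is at most $\sqrt D$.

Let $Y$ be the set of unit-norm elements of the span that have the form $vv^\top$. It has dimension at most $d-1$. It is defined by the norm equation, the vanishing of all $2\times2$ minors, and nonnegativity of the trace. Apply Lemma A.2 in orthonormal coordinates. It covers $Y$ by $O_d(1)$ charts on $(0,1)^{d-1}$, with bounds independent of the input.

Fix a chart $\varphi$, and consider the indices $j$ for which $u_j/|u_j|=\varphi(t_j)$ for some $t_j$. The functions $g_j=h_j\circ\varphi$ have gradients and Hessians of norm at most some $A=O_d(1)$. Since $g_j(t_l)=H_j(a_l)/|u_l|$ and $|u_l|\le1$, (7) gives, for $l<j$,

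$$g_l(t_l)-g_j(t_l)\ge\delta,\qquad g_j(t_j)-g_l(t_j)\ge0.$$

Add these inequalities, and apply Taylor's theorem to $g_j$ at $t_j$ and to $g_l$ at $t_l$. This yields

$$\langle\nabla g_j(t_j)-\nabla g_l(t_l),\,t_j-t_l\rangle+A\|t_j-t_l\|_2^2\ge\delta.$$

In particular, $t_j\ne t_l$. The points $\xi_j=\nabla g_j(t_j)+(A+1)t_j$ therefore satisfy

$$\langle\xi_j-\xi_l,\,t_j-t_l\rangle\ge\delta+\|t_j-t_l\|_2^2\ge2\sqrt\delta\,\|t_j-t_l\|_2.$$

So they are $2\sqrt\delta$-separated. They lie in a ball of radius $O_d(1)$ in $\mathbb R^{d-1}$, so there are $O_d(\delta^{-(d-1)/2})$ of them. Summing over the charts proves (b). □

### C.2. From Kernels to Sparse Recovery

**Lemma C.3.** *Suppose that every subset of $[n]$ has a $\delta$-kernel of size at most $m$. Then a set $K$ with the property in Theorem 4.3 exists, with $|K|=O(kd^2(1+\delta/\epsilon)+km)$.*

*Proof.* Take the set from Lemma A.3 with $N=\lceil k\delta/\epsilon\rceil$. From the remaining indices, remove a $\delta$-kernel $k$ times in succession. Let $K$ be the union of all these sets.

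Fix $H$, and suppose that $a=|T^*\setminus K|>0$. Put $\theta=\max_{i\notin K}|x_i|$, so that $\theta^2\le E/N$. Each of the $k$ disjoint kernels contains a coordinate of magnitude at least $(1-\delta)\theta$. At most $k-a$ of these $k$ coordinates lie in $T^*$, so $a$ others can replace $T^*\setminus K$. The squared error increases by at most

$$a\theta^2\big(1-(1-\delta)^2\big)\le2k\delta E/N\le2\epsilon E.$$

The $k$ largest entries of $x_K$ do at least as well. □

*Proof of Theorem 4.3.* For the second bound, use Lemmas C.2(b) and C.3 with $\delta=\frac12\epsilon^{2/(d+1)}$.

For the first bound, let $L=C_2d\log(2d/\epsilon)$ and $\delta=L^2\epsilon^{2/(d+1)}\ge\epsilon$. If $\delta\le1/2$, Lemma C.2(a) gives

$$m\le\delta(L/\sqrt\delta)^{d+1}=\delta/\epsilon=L^2\epsilon^{-\gamma}.$$

Lemma C.3 then gives $|K|=O(kd^2L^2\epsilon^{-\gamma})$.

If $\delta>1/2$, use Lemma A.3 alone with $N=\lceil k/\epsilon\rceil$. Dropping $T^*\setminus K$ increases the squared error by at most $\epsilon E$. The size is $O(kd^2/\epsilon)=O(kd^2L^2\epsilon^{-\gamma})$. □

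## D. Proof of Main Result

*Proof of Theorem 4.1.* If $d\ge C_1\log(2/\epsilon)$, then $\epsilon^{-\gamma}=\Theta(1/\epsilon)$. Theorems 4.2 and 5.5 give the two bounds.

Otherwise $d=O(\log n)$, so the claimed size is $\widetilde\Theta(k\epsilon^{-\gamma})$. Storing the set of Theorem 4.3, at $O(d\log n)$ bits per vector, gives the upper bound. Theorem 5.4(a) with $q=0$ gives the lower bound.

For fixed $d$, the same two theorems give $O_d(k\epsilon^{-\gamma}\log n)$ and $\Omega_d(k\epsilon^{-\gamma}\log(\epsilon n/k))$. These agree up to a constant when $n\ge(k/\epsilon)^2$. □

## E. Limitations

A polylogarithmic gap remains when $d$ grows, and we do not treat $n<C_0kd^2/\epsilon$. Theorem 5.5 allows no verification, since its second step needs the output support to be determined by the summary and the query.

Our upper bounds do not use Fourier measurements. Theorem 4.2 assumes queries independent of its random string. Its updates are slower than those of [1] and still use a copy of the input. Theorem 4.3 bounds size only, and we claim no construction or update time for it.
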